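# Beyond Unique Localizability: The Schatten Exponent Needed to Localize Randomly Placed Globally Rigid Networks in the Plane

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schatten $p$–regularization steers the semidefinite programming (SDP) relaxation of network localization towards low–rank solutions. It is known to succeed when the relaxation has a single feasible point, in which case the regularizer has nothing to do. In this paper, we ask how small $p$ must be when the localization is unique only in the target dimension. The answer depends on the unit of length. Fix an $n$–node graph that is generically globally rigid in the plane and has at least three anchors. Place its nodes independently and uniformly in an origin–centered square of side $t\le1$, and measure the edge lengths exactly. We show that for large $n$, with probability at least $1-\delta$, the true localization is the unique global minimizer whenever $p/(1-p)\le c_\delta\log(n/t)/n$. For wheel graphs, with the same probability, it is not a minimizer whenever $p/(1-p)\ge C_\delta\log(n/t)/n$. Both results extend to higher dimensions for graphs built by 1–extensions and edge additions. Our main tool is a global error bound for such networks whose constant, $e^{O(n)}$, has the best possible order. The results concern global minimizers, and we do not claim that these can be computed efficiently.**

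## I. Introduction

In range–based network localization, one seeks the positions of a set of sensors from some of their distances to each other and to anchors at known locations. Biswas and Ye [1] wrote this task as an SDP with a rank constraint and then removed the constraint. So and Ye [2] showed that the resulting relaxation pins down the true positions precisely when the instance is *uniquely localizable*, meaning that it has no other solution in any dimension. This is much more than the task itself requires. For generic positions, uniqueness in the target dimension is a property of the graph called *global rigidity* [3]–[6]. In the plane, it can hold with only $2n-2$ edges on $n$ nodes.

To reach further instances, Ji, Sze, Zhou, So and Ye [7] proposed to minimize $f_p(Z)=\operatorname{tr}(Z^p)$, where $0<p<1$, over the feasible region of the relaxation. They gave a polynomial–time algorithm for approximating a first–order critical point. They also tested the value $p=1/2$, with good results, on globally rigid graphs whose nodes were placed at random in a square. However, their recovery theorem for anchored networks assumes unique localizability. The feasible region is then a single point, so the theorem says nothing about the choice of $p$.

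Later work does not fill this gap. General recovery theorems for Schatten quasi–norms use restricted isometry or null space conditions [8], [9], which are not available for sampled distances [10]. Guarantees tailored to distances treat randomly sampled pairs. They require on the order of $n\log^2n$ pairs for trace minimization [11], and $n\log n$ pairs for local convergence of a reweighting method [10]. This leads to the following question. *In the random placement model of [7], how small must $p$ be for the regularizer to select the true localization, whichever globally rigid graph is given?*

In this paper, we answer the question in the plane, up to a constant factor. The answer involves a second parameter that is easy to overlook. The Biswas–Ye matrix contains an identity block that does not change when lengths are rescaled. This is harmless for trace minimization, but for $p<1$ it makes the minimizer depend on the side length $t$ of the deployment region. For $t\le1$, we show that the threshold is

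$$\frac{p}{1-p}\;\asymp\;\frac{\log(n/t)}{n}.$$

Below it, each globally rigid graph is recovered with any prescribed probability less than one (Theorem 2). Above it, the wheel graph is not (Theorem 3). In particular, the critical exponent in the unit square has order $(\log n)/n$. On the other hand, $p=1/2$ becomes exact after a change of units by a factor $e^{O(n)}$, and an exponential factor is necessary. The instances recovered include ones on which both the plain relaxation and trace minimization fail.

The main step is an error bound (Theorem 1). It says that *every* configuration whose squared edge lengths are within $\epsilon$ of the true ones lies within $e^{O(n)}\epsilon$ of the true configuration. Anderson et al. [12] proved a linear error bound for globally rigid networks in the plane under small noise, with a constant that depends on the instance. Explicit constants are known for random geometric graphs [13] and for lateration graphs [14]. In the latter, the nodes can be located one at a time, and the constant in [14] is exponential in $n$. We obtain the order $e^{O(n)}$ at random positions for all globally rigid graphs in the plane, and we show that it cannot be improved. The passage from an error bound to exact recovery follows the familiar exact penalty principle; see, e.g., [15].

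The rest of the paper proceeds as follows. Section II fixes the model and lists the results that we quote. Section III proves the error bound. Section IV derives the recovery guarantee, and Section V shows that it is tight. Section VI concludes.

## II. Preliminaries

Fix a dimension $d\ge2$. Let $G$ be a connected graph on $[n]=\{1,\ldots,n\}$, whose nodes are split into non–empty sets $V_s$ of sensors and $V_a$ of anchors. We identify a graph with its edge set. Since distances between anchors are known, we assume that $G$ contains every pair of anchors.

Node $i$ lies at $tx_i$, where $x_i\in Q=[-1/2,1/2]^d$ and $t\in(0,1]$. Varying $t$ amounts to changing the unit of length. For a configuration $y=(y_1,\ldots,y_n)$ in $\mathbb R^d$ and a graph $H$, put

$$m_{ij}(y)=\|y_i-y_j\|^2,\qquad m_H(y)=(m_e(y))_{e\in H},\qquad \Delta_H(y)=\|m_H(y)-m_H(x)\|_\infty.$$

For a node set $N$, the symbol $\Delta_N$ refers to the complete graph on $N$. Unmarked norms are Euclidean or spectral, and $\mathbf e_j$ is the $j$–th standard basis vector.

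For $p\in(0,1]$, the regularized problem of [7, Eq. (8)] is

$$\begin{aligned}
\text{minimize}\quad& f_p(Z)\\
\text{subject to}\quad&(\mathbf 0;\mathbf e_i-\mathbf e_j)^TZ(\mathbf 0;\mathbf e_i-\mathbf e_j)=t^2m_{ij}(x)&&\text{for } ij\in G,\ i,j\in V_s,\\
&(tx_i;-\mathbf e_j)^TZ(tx_i;-\mathbf e_j)=t^2m_{ij}(x)&&\text{for } ij\in G,\ i\in V_a,\ j\in V_s,\\
&Z_{1:d,1:d}=I_d,\quad Z\succeq0.
\end{aligned}\tag{1}$$

By taking a Schur complement, the last two constraints say that

$$Z=\begin{bmatrix}I_d&tY\\ tY^T&t^2(Y^TY+S)\end{bmatrix},\qquad Y=[y_j]_{j\in V_s},\quad S\succeq0.\tag{2}$$

Such a $Z$ is feasible if and only if the sensors $(y_j;S^{1/2}\mathbf e_j)$ and the anchors $(x_i;\mathbf 0)$ have the same edge lengths as $x$. The true solution $Z^*$ is given by $S=0$ and $Y=X:=[x_j]_{j\in V_s}$.

**Definition 1.** *We use the following terms.*

1) *Problem (1) is* exact *if $Z^*$ is its unique global minimizer.*
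2) *The* condition number *$\kappa$ is the least constant such that $\max_j\|y_j-x_j\|\le\kappa\Delta_G(y)$ for every configuration $y$ that agrees with $x$ on the anchors. If there is no such constant, then $\kappa=\infty$.*
3) *A* 1–extension *deletes an edge $ab$ and adds a new node joined to $a$, $b$ and $d-1$ other nodes. A graph is* $d$–constructible *if it arises from the complete graph $K_{d+2}$ by 1–extensions and edge additions.*
4) *The network is* randomly placed *if $G$ and $V_a$ are fixed and $x_1,\ldots,x_n$ are independent and uniform on $Q$.*

A graph is *generically globally rigid* in $\mathbb R^d$ if its edge lengths determine every configuration with algebraically independent coordinates, up to congruence.

**Proposition 1.** *(cf. [3]–[5]) A graph on at least four nodes is generically globally rigid in $\mathbb R^2$ if and only if it is 2–constructible.*

We shall also use four standard facts.

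- **(F1)** [16] Let $u$ be uniform on a unit cube in $\mathbb R^d$. Let $q\ne0$ be a polynomial of degree at most 2, and let $\|q\|$ be its maximum modulus on the cube. Then $\Pr(|q(u)|\le\eta\|q\|)\le C_d\sqrt\eta$. Consequently, $\mathbb E(|q(u)|/\|q\|)^{-1/4}\le C_d'$.
- **(F2)** (Bézout) A system of $\nu$ quadratic equations in $\nu$ unknowns has at most $2^\nu$ solutions with non–singular Jacobian.
- **(F3)** [17] A subset of $\mathbb R^k$ defined by polynomial equations of degree at most 4 has at most $4\cdot7^{k-1}$ connected components.
- **(F4)** For $p\in(0,1]$, the function $f_p$ is concave and subadditive on positive semidefinite matrices; see [18] for the latter property.

## III. A Global Error Bound and Its Analysis

In this section, $G$ is $d$–constructible and randomly placed. The letter $C$ denotes constants that depend only on $d$, and $A\lesssim B$ means $A\le K^nB$. A statement holds *typically* if, for every $\delta>0$, it holds with probability at least $1-\delta$ for some $K=K(d,\delta)$. Any fixed number of such statements typically hold together. Polynomial factors in $n$ are absorbed by $\lesssim$.

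Let us first outline the argument. Given an approximate solution, we undo the construction of $G$ one node at a time. Each removal leaves an approximate solution for a smaller graph, but may magnify the error by $K^n$. Iterating this estimate would only give $K^{n^2}$. To avoid the loss, we track a determinant that measures the error to first order. This determinant factors along the construction, so it can be compared across all stages at a total cost of $K^n$.

### A. Chains and Bases

Number the nodes in order of creation. For $s\ge d+2$, let $N_s\subset[s-1]$ be the set of $d+1$ nodes to which $s$ is first joined, with $N_{d+2}=[d+1]$. For $s\ge d+3$, let $g_s\subset N_s$ be the edge deleted at that time. Define

$$G_{d+1}=K_{d+1},\qquad G_{d+2}=K_{d+2},\qquad G_s=(G_{s-1}\setminus\{g_s\})\cup\{sa:a\in N_s\}.$$

By induction, $G_n\subset G$.

A *move* turns a graph on $[s-1]$ into a graph on $[s]$ in one of two ways.

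- *Type 0:* add $d$ of the edges $sa$, where $a\in N_s$.
- *Type 1:* delete an edge with both ends in $N_s$, and add all $d+1$ edges $sa$.

A *chain* is a sequence of graphs linked by moves. Every $H\subset G_{s-1}$ can be moved to a subgraph of $G_s$. Indeed, we use type 1 with $g_s$ if $g_s\in H$, and type 0 otherwise.

A *base* on $[s]$ is the last member of a chain that starts at $K_{d+1}$. It is connected and has $\nu_s=ds-\binom{d+1}2$ edges.

For $s\ge d+2$ and any pair $e\subset[s]$, the graph $G_s\setminus\{e\}$ contains a base on $[s]$. For $s=d+2$, it is itself a base. For larger $s$, we use induction. If $s\notin e$, take a base in $G_{s-1}\setminus\{e\}$ and move it into $G_s$ as above. If $s\in e$, take a base in $G_{s-1}\setminus\{g_s\}$ and make a type 0 move that avoids $e$. Hence, we can fix bases

$$B_s\subset G_s\cap G_{s+1}\quad\text{on }[s],\qquad d+1\le s<n.$$

Next, we remove the rigid motions. Let $\mathcal P_s$ be the $\nu_s$–dimensional space of configurations on $[s]$ with $y_1=\mathbf 0$ and $y_i\in\operatorname{span}(\mathbf e_1,\ldots,\mathbf e_{i-1})$ for $2\le i\le d$. Every configuration is congruent to one in $\mathcal P_s$. We bring $x$ into $\mathcal P_n$ by the Gram–Schmidt isometry determined by $x_1,\ldots,x_d$, and keep its name. By polar coordinates, its restriction $x|_s$ to $[s]$ has density at most $C$ on $\mathcal P_s$. Conditioning on nodes always refers to their original positions. Thus, for $s>d$ and given the first $s-1$ nodes, $x_s$ is uniform on a unit cube that contains them.

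Let $v_s(z)$ be $d!$ times the volume of the simplex $\{z_a:a\in N_s\}$, and put $v_s=v_s(x)$. Since $\mathbb E\log^+(1/v_s)\le C$, Markov's inequality shows that typically

$$\prod_{s=d+2}^n\min\{1,v_s\}\gtrsim1.\tag{3}$$

Write $x_s=\sum_{a\in N_s}\alpha_{sa}x_a$ with $\sum_a\alpha_{sa}=1$. These coefficients are affine functions of $x_s$ and satisfy $|\alpha_{sa}|\le C/v_s$. The *extension* $\hat z\in\mathcal P_n$ of $z\in\mathcal P_r$ agrees with $z$ on $[r]$ and satisfies

$$\hat z_s=\sum_{a\in N_s}\alpha_{sa}\hat z_a\qquad\text{for } s>r.$$

The extension of $x|_r$ is $x$.

### B. A Determinant that Factors along Chains

For a graph $H$ on $[s]$, let $R_H(z)$ be the Jacobian of $m_H$ on $\mathcal P_s$, evaluated at $z|_s$. Define

$$D(H,z)=\begin{cases}|\det R_H(z)|&\text{if }|H|=\nu_s,\\[2pt] \big|\det[\,R_H(z)\ \ m_H(x)\,]\big|&\text{if }|H|=\nu_s+1.\end{cases}$$

The first case is, up to a normalizing factor, the pure condition of White and Whiteley [19].

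**Proposition 2.** *Fix a chain $H_r,\ldots,H_{r'}$ with $r\ge d+1$ and $|H_r|\in\{\nu_r,\nu_r+1\}$. Condition on the first $r$ nodes, and fix $z\in\mathcal P_r$ and $\eta>0$. With probability at least $1-C^n\eta^{1/4}$,*

$$D(H_{r'},\hat z)\ge\eta\,D(H_r,z)\prod_{s=r+1}^{r'}v_s(\hat z).$$

*Proof:* Consider the move that adds node $s$, and write $\alpha_a=\alpha_{sa}$. Every configuration $w$ satisfies

$$\sum_a\alpha_am_{sa}(w)-\sum_{a<b}\alpha_a\alpha_bm_{ab}(w)=\Big\|w_s-\sum_a\alpha_aw_a\Big\|^2,$$

where $a,b$ range over $N_s$. The right–hand side vanishes at $x$, and its gradient vanishes at $\hat z$. Let $\rho_e$ be the row that a pair $e$ would contribute to the matrix defining $D(H_s,\hat z)$. Then

$$\sum_a\alpha_a\rho_{sa}=\sum_{a<b}\alpha_a\alpha_b\rho_{ab}.\tag{4}$$

Only the rows $\rho_{sa}$ are non–zero in the $d$ columns of node $s$. If $\rho_{sa_0}$ is left out, the others form a $d\times d$ block there, whose determinant has modulus $2^d|\alpha_{a_0}|v_s(\hat z)$. We claim that

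$$D(H_s,\hat z)\ge v_s(\hat z)\,|q_s(x_s)|\,D(H_{s-1},\hat z),\tag{5}$$

where $q_s$ is a polynomial of degree at most 2 that is determined by the first $s-1$ nodes and satisfies $\|q_s\|\ge1/4$. If $D(H_{s-1},\hat z)=0$, take $q_s=1$. Otherwise, there are two cases.

*Case 1:* The move has type 0 and omits $sa_0$. The matrix is block triangular, so (5) holds with $q_s=\alpha_{a_0}$. This function equals 1 at $x_{a_0}$.

*Case 2:* The move has type 1 and deletes $e$. Pick any $a_0\in N_s$; almost surely, $\alpha_{a_0}\ne0$. By (4), we may replace $\rho_{sa_0}$ with $\alpha_{a_0}^{-1}\sum_{a<b}\alpha_a\alpha_b\rho_{ab}$ without changing the determinant. This gives

$$D(H_s,\hat z)=2^dv_s(\hat z)\Big|\sum_{a<b}\alpha_a\alpha_b\pi_{ab}\Big|,$$

where $\pi_{ab}$ is the signed determinant for $H_{s-1}$ with the row of $e$ replaced by that of $ab$. The numbers $\pi_{ab}$ depend only on the first $s-1$ nodes, and $|\pi_e|=D(H_{s-1},\hat z)$. Take $q_s=\sum_{a<b}\alpha_a\alpha_b\pi_{ab}/\pi_e$. This function equals $1/4$ at the midpoint of the edge $e$ of $x$, which lies in the cube.

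This proves (5). By (F1) and successive conditioning, $\mathbb E\prod_s|q_s(x_s)|^{-1/4}\le C^n$. Markov's inequality completes the proof. ∎

### C. Removing One Node

Let $\mathcal Y_s=\{z\in\mathcal P_s:\Delta_{B_s}(z)=0\}$ be the set of exact solutions for the base $B_s$. It is determined by the first $s$ nodes.

**Proposition 3.** *The following hold simultaneously for $d+1\le s<n$.*

1) *Almost surely, $|\mathcal Y_s|\le2^{dn}$ and $v_{s+1}(z)>0$ for all $z\in\mathcal Y_s$.*
2) *Typically, $D(B_s,z)\gtrsim1$ for all $z\in\mathcal Y_s$.*
3) *Typically, $\operatorname{dist}(y,\mathcal Y_s)\lesssim\Delta_{B_s}(y)$ for all $y\in\mathcal P_s$ with $\Delta_{B_s}(y)\le1$.*

*Proof:* Write $m=m_{B_s}$, $R=R_{B_s}$ and $\nu=\nu_s$. The matrix $R_{K_{d+1}}(x)$ is block triangular and almost surely non–singular, and its law does not depend on $n$. Apply Proposition 2 to a chain from $K_{d+1}$ to $B_s$, with $z=x|_{d+1}$. It follows that $\det R(x)\ne0$ almost surely. Hence $m(x)$ has a density, and it almost surely avoids the image of the null set $\{z:v_{s+1}(z)\det R(z)=0\}$. Together with (F2), this proves part 1.

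By (3) and a union bound over $s$, the same application shows that typically $D(B_s,x)\gtrsim1$ for all $s$. Call this event $\mathcal E$. The change of variables formula and (F2) give, for every measurable $A\subset\mathbb R^\nu$,

$$\Pr(\mathcal E\text{ and }m(x)\in A)\lesssim\int_{m^{-1}(A)}|\det R|\le2^\nu\operatorname{vol}(A).\tag{6}$$

Let $U=\{y\in\mathcal P_s:\|m(y)\|_\infty\le d+1\}$. This compact set contains every $y$ with $\Delta_{B_s}(y)\le1$. In $U$, all nodes lie within $Cn$ of the origin. Moreover, each node outside $[d]$ lies within $\sqrt{d+1}$ of its parent in a spanning forest of $B_s$ rooted at $[d]$. Thus $\operatorname{vol}(U)\le C^n$. For $\eta\in(0,1]$, put

$$\Sigma_0=m(\{y\in U:|\det R(y)|\le\eta\}),\qquad\Sigma_1=m(\{y\in U:\sigma_{\min}(R(y))\le\eta\}).$$

On $U$, the rows of $R$ have norm at most $C$. By the arithmetic–geometric mean inequality, the product of the $\nu-1$ largest singular values of $R$ is at most $C^n$. Hence $\Sigma_0$ and $\Sigma_1$ both have volume at most $C^n\eta$.

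The set $\Sigma_2=\Sigma_1+[-\eta,\eta]^\nu$ also has volume at most $C^n\eta$, by a standard slicing argument (cf. [20]). Thicken $\Sigma_1$ in one coordinate at a time. At each stage, the intersection with a line parallel to an axis is a continuous image of a set defined by equations of degree at most 4 in $O(n)$ variables. These variables are $y$, a unit vector $u$ with $\|R(y)u\|^2\le\eta^2$, the shifts made so far, and one squared slack for each inequality. By (F3), the intersection consists of at most $C^n$ intervals. All the sets lie in a cube of side $d+3$, so each stage adds volume at most $2\eta C^n(d+3)^{\nu-1}$.

By (6), we can choose $\eta\gtrsim1$ so that typically $m(x)\notin\Sigma_0\cup\Sigma_2$ for all $s$. Part 2 follows at once. For part 3, note that $\sigma_{\min}(R)>\eta$ on the compact set $\{\Delta_{B_s}\le\eta\}$. If $y$ lies in this set, solve

$$\dot w=R(w)^{-1}(m(x)-m(y)),\qquad w(0)=y.$$

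Then $m(w)$ moves along the segment from $m(y)$ to $m(x)$. Hence $w$ stays in the set and reaches $\mathcal Y_s$ at time 1, along a path of length at most $\sqrt\nu\,\Delta_{B_s}(y)/\eta$. If instead $\eta<\Delta_{B_s}(y)\le1$, then $\|y-x|_s\|\le Cn^{3/2}\lesssim\Delta_{B_s}(y)$. ∎

The next proposition is a quantitative form of an observation of Jackson, Jordán and Szabadka [21]. They showed that, for generic positions in the plane, if deleting a node of degree 3 leaves a rigid graph, then the edge lengths determine the distances among its neighbors.

**Proposition 4.** *Typically, the following holds for all $d+1\le s<n$, $z\in\mathcal Y_s$ and $w\in\mathbb R^d$. If*

$$\eta:=\max_{a\in N_{s+1}}\big|\|w-z_a\|^2-\|x_{s+1}-x_a\|^2\big|\le1,$$

*then $\Delta_{N_{s+1}}(z)\lesssim\eta$.*

*Proof:* Condition on the first $s$ nodes and fix $z\in\mathcal Y_s$. Write $N_{s+1}=\{a_0,\ldots,a_d\}$ and $u=x_{s+1}-x_{a_0}$. Let $P$ and $W$ be the matrices with columns $x_{a_i}-x_{a_0}$ and $z_{a_i}-z_{a_0}$, respectively. Both are almost surely invertible. Subtracting the equation for $a_0$ from the others gives

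$$W^T(w-z_{a_0})=P^Tu+b+O(\eta),$$

where $b$ depends only on $P$ and $W$. We also have $\|w-z_{a_0}\|^2=\|u\|^2+O(\eta)$. Hence the polynomial $q(u)=\|W^{-T}(P^Tu+b)\|^2-\|u\|^2$, which does not depend on $w$, satisfies

$$|q(u)|\le C(1+\|W^{-1}\|)^2\eta\le C(1+\|P^{-1}\|)^2(1+\|A\|)\eta,\tag{7}$$

where $A=P(W^TW)^{-1}P^T$.

The quadratic part of $q$ is $A-I$, so taking second differences gives $\|q\|\ge\|A-I\|/8$. Every eigenvalue $\lambda$ of $A$ satisfies

$$\frac{|\lambda-1|}{1+\lambda}\le\frac{3\|A-I\|}{1+\|A\|},$$

as one sees by treating $\|A\|\ge2$ and $\|A\|<2$ separately. Moreover, $W^TW-P^TP=P^T(A^{-1}-I)P$ and $\|A^{-1}\|\le Cn^2\|P^{-1}\|^2$. Therefore,

$$\Delta_{N_{s+1}}(z)\le C\|A^{-1}-I\|\le Cn^2(1+\|P^{-1}\|)^2\frac{\|q\|}{1+\|A\|}.\tag{8}$$

There are at most $n2^{dn}$ pairs $(s,z)$. By (F1), typically $\|q\|\lesssim|q(u)|$ for all of them. By (3), typically $\|P^{-1}\|\le C/v_{s+1}\lesssim1$. The claim now follows from (7) and (8). ∎

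### D. Removing All Nodes

Given $y\in\mathcal P_n$, put $z^n=y$. For $s=n-1,\ldots,d+1$, let $z^s$ be a point of $\mathcal Y_s$ nearest to $z^{s+1}|_s$. Let $\epsilon_s=\Delta_{G_s}(z^s)$.

**Proposition 5.** *Typically, there is a $\Lambda$ with $1\le\Lambda\lesssim1$ such that the following holds for all $y\in\mathcal P_n$, $d+1\le r<n$ and $\beta\le1/\Lambda$. If $\epsilon_s\le\beta$ for all $s>r$, then the extension $\hat z$ of $z=z^r$ satisfies*

$$\|y-\hat z\|\le\Lambda\beta,\qquad\text{and moreover}\qquad\epsilon_r\le\Lambda(\epsilon_n+\beta^2).\tag{9}$$

*Proof:* For each $r$ and each $e\in G_r\setminus B_r$, fix a chain from $H_r=B_r\cup\{e\}$ to a graph $H_n\subset G_n$. There are at most $n^32^{dn}$ triples $(r,e,z)$ with $z\in\mathcal Y_r$. By Proposition 2, typically all of them satisfy

$$D(H_n,\hat z)\gtrsim D(H_r,z)\prod_{s>r}v_s(\hat z).\tag{10}$$

Assume (3), (10) and the conclusions of Propositions 3 and 4. The rest of the proof is deterministic, and its implied constants do not depend on $\Lambda$. We choose $\Lambda$ last. By (3), we may therefore assume that each quantity shown to be $\lesssim\beta$ is smaller than a small constant times $\min_s\min\{1,v_s^2\}$.

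*Step 1: Distances near each new node.* Let $r\le s<n$. Since $B_s\subset G_{s+1}$, Proposition 3 gives $\|z^s-z^{s+1}|_s\|\lesssim\beta$. Summing these bounds gives $\|z^s-y|_s\|\lesssim\beta$. All these configurations have diameter at most $Cn$, so their squared distances also differ by $\lesssim\beta$. The edges from $s+1$ to $N_{s+1}$ belong to $G_{s+1}$. Hence Proposition 4, applied to $z^s$ with $w=z^{s+1}_{s+1}$, gives $\Delta_{N_{s+1}}(z^s)\lesssim\beta$. We conclude that

$$\Delta_{N_s\cup\{s\}}(y)\lesssim\beta\qquad\text{for all }s>r.\tag{11}$$

*Step 2: The first inequality in (9).* For $s>r$, let $\xi_s=y_s-\sum_a\alpha_{sa}y_a$. If two coefficient vectors $\lambda,\mu$ each sum to zero, then

$$\Big\langle\sum_i\lambda_iy_i,\sum_j\mu_jy_j\Big\rangle=-\frac12\sum_{i,j}\lambda_i\mu_jm_{ij}(y).$$

The analogue of $\xi_s$ for $x$ is zero. Thus (11) gives $|\langle\xi_s,y_a-y_b\rangle|\lesssim\beta$ for $a,b\in N_s$. Since $v_s(y)^2$ is a polynomial in the squared distances, (11) also gives $v_s(y)\ge v_s/2$. It follows that $\|\xi_s\|\lesssim\beta$. Now,

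$$\max_{i\le s}\|y_i-\hat z_i\|\le\frac C{v_s}\max_{i<s}\|y_i-\hat z_i\|+\|\xi_s\|.$$

Iterating this and using (3), we obtain $\|y-\hat z\|\lesssim\beta$. Together with (11), this implies $v_s(\hat z)\ge v_s/2$ for $s>r$.

*Step 3: The second inequality in (9).* Suppose that $\epsilon_r>0$, and let $e\in G_r\setminus B_r$ attain it. Euler's identity gives $R_H(z)z=2m_H(z)$. Hence we may replace the last column in $D(H_r,z)$ by $m_{H_r}(x)-m_{H_r}(z)$, which vanishes outside row $e$. This shows that

$$D(H_r,z)=D(B_r,z)\,\epsilon_r\gtrsim\epsilon_r.$$

By (10), (3) and Step 2, we get $D(H_n,\hat z)\gtrsim\epsilon_r$.

For an upper bound, write $m=m_{H_n}$ and $R=R_{H_n}(\hat z)$. Since $m$ is quadratic,

$$m(y)=R\,(y-\hat z/2)+m(y-\hat z).$$

Hence we may replace the last column in $D(H_n,\hat z)$ by $m(x)-m(y)+m(y-\hat z)$. Its entries are $\lesssim\epsilon_n+\beta^2$. The rows of $R$ have norm at most $C$, because $H_n\subset G_n$ and $\hat z$ is close to $y$. Expanding along the last column and using Hadamard's inequality, we obtain $D(H_n,\hat z)\lesssim\epsilon_n+\beta^2$. This completes the proof. ∎

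We can now assemble the bound. Suppose that $\epsilon_n\le1/(4\Lambda^2)$, and set $\beta=2\Lambda\epsilon_n$. Then $\epsilon_n\le\beta\le1/\Lambda$ and $\Lambda(\epsilon_n+\beta^2)\le\beta$. By (9) and downward induction, $\epsilon_r\le\beta$ for every $r$. For $r=d+1$, the configuration $z^r$ is congruent to $x|_{d+1}$, so its extension is congruent to $x$. Thus $y$ lies within $2\Lambda^2\epsilon_n$ of a congruent copy of $x$.

If instead $\epsilon_n>1/(4\Lambda^2)$, then the connectivity of $G_n$ gives $\|y_i-x_i\|\le2n\sqrt{d+\epsilon_n}\lesssim\epsilon_n$. Since $\epsilon_n\le\Delta_G(y)$, every configuration $y$ therefore admits an isometry $T$ with $\max_i\|y_i-Tx_i\|\lesssim\Delta_G(y)$.

Finally, suppose that $y$ agrees with $x$ on a fixed set of $d+1$ anchors. The affine map $T-\mathrm{id}$ then has size $\lesssim\Delta_G(y)$ at these anchors. Their simplex typically has volume $\gtrsim1$, so the same bound holds throughout the cube. We have established the following result.

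**Theorem 1.** *For every $d\ge2$ and $\delta>0$, there is a $K$ with the following property. Let $G$ be $d$–constructible and randomly placed. With probability at least $1-\delta$, every configuration $y$ in $\mathbb R^d$ satisfies*

$$\min_{T\text{ isometry}}\ \max_i\|y_i-Tx_i\|\le K^n\Delta_G(y).$$

*If $|V_a|\ge d+1$, then also $\kappa\le K^n$ with probability at least $1-\delta$.*

## IV. Localizability Analysis

We return to the original coordinates, in which $x_i\in Q$. The next proposition converts a bound on $\kappa$ into exactness. It involves no randomness.

**Proposition 6.** *Let $p,t\in(0,1]$ and $\ell=\log(1+dnt^2)$. Problem (1) is exact if $\kappa<\infty$ and*

$$d\,p\,\ell\,\big(16d^4n^8\kappa/t^2\big)^p<1.\tag{12}$$

*Proof:* Write a feasible $Z$ as in (2). Put $\tau=\|S\|$, and set $y_i=x_i$ for the anchors. The constraints give $\Delta_G(y)\le2\tau$, so $\|y_j-x_j\|\le2\kappa\tau$ for all $j$. If $\tau=0$, then $Z=Z^*$. Assume that $\tau>0$.

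We first bound the cost of the extra dimensions. By connectivity, $\|Y\|_F^2+\operatorname{tr}(S)\le dn^3$. We have

$$Z=M^T\operatorname{Diag}(I_d,t^2S)M,\qquad M=\begin{bmatrix}I_d&tY\\0&I\end{bmatrix},\qquad\|M^{-1}\|\le1+\|Y\|.$$

By the Courant–Fischer theorem, the $(d+1)$–st largest eigenvalue of $Z$ satisfies

$$\lambda_{d+1}(Z)\ge\frac{\min\{1,t^2\tau\}}{(1+\|Y\|)^2}\ge\frac{t^2\tau}{4d^2n^6}.\tag{13}$$

Next, we bound the saving in the first $d$ eigenvalues. Let $\mu_i$ and $\mu_i^*$ be the ordered eigenvalues of $I_d+t^2YY^T$ and $I_d+t^2XX^T$, respectively. Then $\lambda_i(Z)\ge\mu_i\ge1$, and $f_p(Z^*)=\sum_i(\mu_i^*)^p$. Also, $\mu_i^*\le\min\{e^\ell,dn\}$. Since

$$YY^T\succeq XX^T+X(Y-X)^T+(Y-X)X^T,$$

Weyl's inequality gives $\mu_i^*-\mu_i\le2\sqrt d\,nt^2\kappa\tau$. Using $t^2\le2\ell$, we obtain

$$\log^+(\mu_i^*/\mu_i)\le\ell\min\{1,4\sqrt d\,n\kappa\tau\}\le\ell\,(4\sqrt d\,n\kappa\tau)^p.$$

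Now apply $a^p-b^p\le pa^p\log^+(a/b)$ and (13). This yields

$$f_p(Z)-f_p(Z^*)\ge\Big(\frac{t^2\tau}{4d^2n^6}\Big)^p-d\,p\,\ell\,(4d^{3/2}n^2\kappa\tau)^p,$$

which is positive by (12). ∎

For a fixed network and a fixed $p<1$, the left–hand side of (12) is $O(t^{2-2p})$. Thus, *any network with $\kappa<\infty$ is recovered by any exponent $p<1$, once the unit of length is large enough.* By contrast, $f_1(Z)=d+t^2(\|Y\|_F^2+\operatorname{tr}(S))$, so the unit has no effect on trace minimization. Theorem 1 lets us say how the exponent, the unit and the size of the network trade off.

**Theorem 2.** *For every $d\ge2$ and $\delta>0$, there are $c>0$ and $n_0$ with the following property. Let $G$ be $d$–constructible and randomly placed, with $n\ge n_0$ nodes and at least $d+1$ anchors. With probability at least $1-\delta$, Problem (1) is exact for all $p\in(0,1)$ and $t\in(0,1]$ such that*

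$$\frac p{1-p}\le c\,\frac{\log(n/t)}n.$$

*For $d=2$, this applies to every generically globally rigid graph.*

*Proof:* By Theorem 1, we may assume that $16d^4n^8\kappa\le e^{An}$, where $A=A(d,\delta)\ge1$. Put $c=1/(4A)$ and $L=\log(1/t)$. The hypothesis becomes

$$Apn\le\tfrac14(1-p)(\log n+L).$$

By Proposition 6, it suffices to show that $\Phi=dp\ell\,e^{Apn+2pL}<1$.

*Case 1:* $L\le2\log n$. Then $p\le(\log n)/n$ and $e^{Apn}\le n^{3/4}$. Hence $\Phi=O(n^{-1/4}\log^2n)$.

*Case 2:* $L>2\log n$. Then $Apn\le\frac38(1-p)L$. We also have $(1-p)L\ge\log n$. This is immediate if $p\le1/2$, and it follows from the preceding inequality if $p>1/2$. Since $\ell\le dne^{-2L}$, we get

$$\Phi\le d^2n\,e^{-\frac{13}8(1-p)L}\le d^2n^{-5/8}.$$

In both cases, $\Phi<1$ for large $n$. ∎

## V. Tightness of the Analysis

We now exhibit networks on which larger exponents fail.

**Definition 2.** *A* fan of length $k$ *in $G$ consists of $d-1$ nodes, called* hubs*, and further distinct nodes $u_0,\ldots,u_{k+1}$. For $1\le i\le k$, the node $u_i$ must be a sensor whose neighbors are exactly $u_{i-1}$, $u_{i+1}$ and the hubs.*

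The *wheel* consists of $d-1$ mutually adjacent hubs, each joined to all nodes of a cycle. It arises from $K_{d+2}$ by 1–extensions on the cycle, so it is $d$–constructible. We take the hubs and two adjacent cycle nodes as its anchors. It then has a fan of length $n-d-1$.

The idea is to fold the fan towards the origin. There are exponentially many ways to fold it, so some fold closes up with exponentially small error. A slight lift into one extra dimension absorbs that error. The closing step is an instance of the random subset sum phenomenon; cf. [22].

**Proposition 7.** *For every $d\ge2$ and $\delta>0$, there are $c>0$ and $k_0$ with the following property. Let $G$ be randomly placed and have a fan of length $k\ge k_0$. With probability at least $1-\delta$, there are a configuration $y$ in $\mathbb R^d$ and a number $h$ such that:*

1) *$y$ agrees with $x$ outside $\{u_1,\ldots,u_k\}$;*
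2) *after $u_k$ is lifted to height $h$ in an extra dimension, $y$ has the same edge lengths as $x$;*
3) *$h^2\le e^{-ck}$ and $\sum_i\|y_i\|^2\le\sum_i\|x_i\|^2-ck$.*

*Proof:* Write $\xi_i=x_{u_i}$. Condition on the hubs and on $\xi_{k-1},\xi_k,\xi_{k+1}$. Until the last paragraph, constants may depend on these points, but not on $k$.

Almost surely, the hubs span an affine subspace $F$ of codimension 2 that misses the origin. Describe a point by its projection on $F$, its distance from $F$, and its angle around $F$. Let $\psi_i$ be the angle of $\xi_i$, and let $O_\theta$ be the rotation by $\theta$ around $F$. All angles are taken modulo $2\pi$.

For $i\le k-1$, we place $u_i$ at $O_{\theta_i}\xi_i$, where $\theta_0=0$. This preserves the distances to the hubs. The length of $u_iu_{i+1}$ is preserved if we either *keep* the edge, by setting $\theta_{i+1}=\theta_i$, or *flip* it, by setting

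$$\theta_{i+1}=\theta_i+2(\psi_i-\psi_{i+1}).$$

Edges are kept unless stated otherwise.

*Step 1: Folding.* Choose an interior point $a\notin F$ of $Q$ such that the hyperplane through $F$ and $a$ misses the origin. Choose an interior point $b$ that this hyperplane strictly separates from the origin. Reflection in the hyperplane decreases $\|b\|^2$. By continuity, the decrease is at least some $c_0>0$ for all $(a,b)\in U_1\times U_2$. Here $U_1$ and $U_2$ are small closed balls in the interior of $Q$ that miss $F$.

Let $\gamma,\gamma'\in(0,1/2)$ be small constants, and let $J=\lfloor(1-\gamma')(k-2)/3\rfloor$. Process $u_1,\ldots,u_{3J}$ in consecutive triples $(u_i,u_{i+1},u_{i+2})$. Each triple starts with an offset $\theta_i=\theta$, where $|\theta|\le\gamma$. Flip both edges inside the triple if

$$(\xi_i,\xi_{i+1})\in U_1\times U_2\qquad\text{and}\qquad|\theta+2(\psi_i-\psi_{i+2})|\le\gamma.\tag{14}$$

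In either case, the next triple again starts with an offset of size at most $\gamma$. The second condition in (14) holds when $\psi_{i+2}$ lies in a certain arc of length $\gamma$ within distance $\gamma$ of $\psi_i$. For small $\gamma$, the event (14) therefore has probability at least $c_1\gamma$, given the earlier triples.

For $\xi$ uniform on $Q$, we have

$$\mathbb E\|O_\theta\xi\|^2-\mathbb E\|\xi\|^2=\|O_\theta\mathbf 0\|^2=O(\gamma^2).$$

The two flips reflect $\xi_{i+1}$ in the hyperplane through $F$ and $\xi_i$ before it is rotated by $\theta$. They also change the offset of $u_{i+2}$ by at most $2\gamma$. So they lower the sum of squared norms by at least $c_0-O(\gamma)$. Hence the triple's contribution to $\sum_j(\|y_j\|^2-\|x_j\|^2)$ has conditional mean at most $O(\gamma^2)-c_0c_1\gamma/2$.

Fix $\gamma$ so that this mean is at most some $-c_2<0$. The contributions are bounded. By the Azuma–Hoeffding inequality, their sum is at most $-c_2J/2$ with probability $1-o(1)$ as $k\to\infty$. Each of the at most $\gamma'k+5$ remaining sensors of the fan contributes $O(1)$, however it is later moved, since it stays within $\sqrt d$ of a hub. Fix $\gamma'$ so small that the total is at most $-c_3k$ for large $k$, with $c_3>0$.

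*Step 2: Closing.* Choose $\Omega(k)$ disjoint edges of the path $u_{3J+1},\ldots,u_{k-2}$. Their increments $2(\psi_i-\psi_{i+1})$ are independent, identically distributed, and independent of Step 1. Their law dominates a multiple of Lebesgue measure on an arc. Hence, for some constant $g$, a sum of $g$ increments has a density that is bounded below on the whole circle. The law of this sum is thus a mixture with a uniform component of positive weight.

Split the chosen edges into groups of $g$, and reveal which group sums come from the uniform component. With probability $1-o(1)$, there are $M\ge c_4k$ of them. These sums are independent and uniform, so their $2^M-1$ non–empty subset sums are uniform and pairwise independent. By Chebyshev's inequality, a prescribed arc of length $\eta=2^{-M/2}$ contains one of the subset sums, except with probability $O(2^{-M/2})$. By flipping the corresponding groups, we can make $\theta_{k-1}$ have a prescribed sign and size at most $\eta$.

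*Step 3: Lifting.* Let $w(\psi)=(\cos\psi,\sin\psi)$. Almost surely, $w(\psi_{k-1})$, $w(\psi_k)$ and $w(\psi_{k+1})$ are pairwise non–parallel. For small $\theta$, define $\omega(\theta)\in\mathbb R^2$ by

$$\langle\omega,w(\psi_{k-1}+\theta)\rangle=\cos(\psi_k-\psi_{k-1}),\qquad\langle\omega,w(\psi_{k+1})\rangle=\cos(\psi_k-\psi_{k+1}).$$

Then $\omega(0)=w(\psi_k)$. Differentiation shows that $\omega'(0)$ is non–zero and orthogonal to $w(\psi_{k+1})$. It is therefore not orthogonal to $\omega(0)$. Hence $0\le1-\|\omega(\theta)\|^2=O(|\theta|)$ for small $\theta$ of one sign. We prescribe that sign in Step 2.

Let $\varrho$ be the distance from $\xi_k$ to $F$, and let $\omega=\omega(\theta_{k-1})$. Give $u_k$ its original projection on $F$, the component $\varrho\omega$ normal to $F$, and the height $h=\varrho\sqrt{1-\|\omega\|^2}$. Its distances to the hubs, to $O_{\theta_{k-1}}\xi_{k-1}$ and to $\xi_{k+1}$ are then all correct, and $h^2=O(\eta)$.

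Thus, for almost every value of the conditioned points and all sufficiently small $c$, the conclusion has conditional probability tending to 1 as $k\to\infty$. The law of these points does not depend on $k$ or $G$. By Fatou's lemma, we can choose $c=c(d,\delta)$ so that the unconditional probability is at least $1-\delta$ for all large $k$. ∎

**Theorem 3.** *For every $d\ge2$ and $\delta>0$, there are $C,c'>0$ and $k_0$ with the following property. Let $G$ be randomly placed and have a fan of length $k\ge k_0$. With probability at least $1-\delta$, we have $\kappa\ge e^{c'k}$, and $Z^*$ is not a global minimizer of Problem (1) for any $p,t\in(0,1]$ such that*

$$pk\ge C(1-p)\log(n/t).\tag{15}$$

*Proof:* Take $y$, $h$ and $c$ from Proposition 7, applied with $\delta/2$. Then $\Delta_G(y)\le e^{-ck}$. Some node has $\|x_j\|^2-\|y_j\|^2\ge c$, and hence $\|x_j-y_j\|\ge c/\sqrt d$. This gives the bound on $\kappa$.

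Let $Z$ be the feasible matrix (2) with $S=h^2\mathbf e_{u_k}\mathbf e_{u_k}^T$. Put $A=I_d+t^2XX^T$ and $\Gamma=YY^T-XX^T$. By (F4),

$$f_p(Z)-f_p(Z^*)\le(t^2h^2)^p+p\,t^2\operatorname{tr}(A^{p-1}\Gamma).$$

We have $\operatorname{tr}(\Gamma)\le-ck$ and $\|\Gamma\|=O(k)$. Let $\mu=1+t^2|V_s|/12\le n$. Since $|V_s|\ge k$, the law of large numbers shows that $A/\mu\to I_d$ in probability as $k\to\infty$, uniformly in $t$. The same holds for $(A/\mu)^{p-1}$, uniformly in $p$ and $t$. For large $k$, with probability at least $1-\delta$, we therefore have

$$f_p(Z)-f_p(Z^*)\le t^{2p}e^{-ckp}-\tfrac12\,ckp\,t^2n^{p-1}\qquad\text{for all }p,t\in(0,1].$$

The right–hand side is negative if

$$e^{-ckp}(n/t^2)^{1-p}<ckp/2.$$

Take $C=2/c$. Under (15), the left–hand side of this inequality is at most 1. Moreover, (15) implies $kp\ge\min\{k/2,(C/2)\log k\}$, so $ckp/2>1$ for large $k$. ∎

For the wheel, $k=n-d-1$. Hence Theorem 2 is tight up to the value of $c$, and Theorem 1 is tight up to the value of $K$. Condition (15) always holds for $p=1$. So a large randomly placed wheel is, with high probability, neither uniquely localizable nor recovered by trace minimization, while Theorem 2 applies to it.

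Theorem 3 also limits what extra measurements can achieve. Adding $j$ edges to the wheel, independently of the positions, leaves a fan of length at least $(n-d-1-2j)/(2j+1)$. For $t=1$ and any fixed $p$, recovery therefore still fails with probability tending to 1 when $j=o(n/\log n)$.

## VI. Conclusion

We determined, up to constant factors, the range of exponents and length scales $t\le1$ in which the anchored Schatten–regularized SDP is exact on each randomly placed, generically globally rigid graph in the plane. The threshold $p/(1-p)\asymp\log(n/t)/n$ comes from a global error bound of optimal order $e^{O(n)}$. Two questions remain open. For $d\ge3$, our proof covers only $d$–constructible graphs, and we do not know whether the same threshold holds for all generically globally rigid graphs. We also do not know on which of these networks the potential reduction algorithm of [7] reaches the global minimizer.
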